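# Stochastic Rounding with Momentum: The Optimal Error Floor of Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding (SR) lets Adam update low-precision weights without a master copy. For $L$-smooth losses in dimension $d$ with gradient entries bounded by $R$, the guarantee of Ozkara, Yu and Park (2025) leaves an error floor $dRL\Delta$, linear in the grid spacing $\Delta$. We prove that momentum lowers this floor. Unmodified Adam with SR, suitably tuned and using one stochastic gradient per step, comes arbitrarily close to $dL^2\Delta^2/4$ at the full-precision rate $T^{-1/2}$. No method with iterates on the grid can improve even the constant $1/4$. We also determine the order of the best worst-case floor for every momentum parameter $\beta_1$ and every stabilizer $\epsilon$, with lower bounds valid for all learning rates and all $\beta_2$. The quadratic floor extends to low-precision optimizer states and, in $\ell_1$ norm, to unbounded gradients.

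## 1 Introduction

When weights are stored in low precision, an optimizer step is often shorter than the gap between representable numbers. SR preserves such steps on average, at the price of extra noise. Ozkara et al. (2025) showed that this suffices to train large language models in BF16. Their main convergence result (Theorem 2) treats Adam with $\beta_1=0$ and bounds

$$G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|_2^2$$

by vanishing terms plus

$$\underbrace{2dR\Big(\frac{2R}{\sqrt{1-\beta_2}}+\frac{\alpha L}{1-\beta_2}\Big)\ln\frac1{\beta_2}}_{\text{Adam's gap}}+\underbrace{dRL\Delta\sqrt{\frac{\ln(1/\beta_2)}{1-\beta_2}}}_{\text{quantization error}}.\tag{1}$$

No choice of hyper-parameters makes the second term smaller than $dRL\Delta$. They suggest that momentum would only multiply the bound by a slowdown factor.

We show that momentum changes the order of the quantization error. Our contributions are the following.

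- We prove a bound with momentum that holds for every learning rate and has a smaller quantization term (Theorem 1).
- For every fixed $\beta_2$, we reduce the whole of (1) to arbitrarily close to $dL^2\Delta^2/4$, at rate $T^{-1/2}$ (Theorem 2 and Corollary 1).
- We prove matching lower bounds (Theorem 3 and Corollary 2).

The table summarizes the resulting floors for $L\Delta\le R/4$, with $\alpha$ and $\beta_2$ tuned.

| Setting | Worst-case floor |
|---|---|
| $\beta_1=0$, or $\sqrt\epsilon\le L\Delta$ | $\Theta(dRL\Delta)$ |
| $\beta_1\to1$ and $\sqrt\epsilon\ge L\Delta$ | $\Theta\big(dL^2\Delta^2\sqrt{1+R^2/\epsilon}\big)$ |
| $\beta_1\to1$, any $\epsilon$, gradient second moments at least $\tau^2$ | at most $(R/\tau)\,dL^2\Delta^2/4$ |
| Infimum over $\beta_1$ and $\epsilon$ | exactly $dL^2\Delta^2/4$ |

**Outline.** Section 2 explains why momentum helps, Section 3 specifies the algorithm, and Section 4 states the results. The appendices contain the proofs.

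### 1.1 Related works

**Stochastic rounding.** Gupta et al. (2015) popularized SR for training. Li et al. (2017) proved a floor linear in $\Delta$ for convex SGD and advocated large batches. Yang et al. (2019) showed on a noisy quadratic that this order is unavoidable for SGD at every constant step size. They obtained order $\Delta^2$ for a high-precision average of the iterates on strongly convex losses. Order $\Delta^2$ is also known for strongly convex problems with exact gradients (Li and De Sa, 2019; Kim and Park, 2026). Wang and Mahoney (2026) study SR of the features in linear regression.

**Momentum and low-precision optimizers.** Helwegen et al. (2019) replace the latent weights of binary networks by a gradient moving average. Wang et al. (2024) find that momentum makes low-precision sampling more robust. Tang et al. (2025) analyze Adam with quantized components, keeping full-precision master weights and requiring relative weight error $O(T^{-2})$ for the full-precision rate.

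The closest result without master weights is ECO (Nikdan et al., 2026), which modifies the optimizer by feeding rounding errors into the momentum. Their Theorem 3.8 covers momentum descent with exact gradients. With rounding variance $d\Delta^2/4$, it gives the floor $dL^2\Delta^2/(1-\beta_1^2)$. Our results need no error feedback and cover Adam with noisy gradients.

**Proof techniques.** Theorem 1 uses a logarithmic sum and a predictable denominator in the manner of Défossez et al. (2022), together with the standard shifted iterate for momentum (see Chen et al., 2019). Theorem 2 builds on the moving-average tracking argument of Guo et al. (2021). Its $\ell_1$ conversion is in the spirit of Li et al. (2024).

## 2 Motivation and Background

We minimize $F:\mathbb R^d\to\mathbb R$ using independent copies $f_t$ of a random function $f$ with $\mathbb E\nabla f(x)=\nabla F(x)$. Operations on vectors are coordinatewise.

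### 2.1 Stochastic rounding

Each weight lies on a grid, that is, a discrete closed subset of $\mathbb R$, unbounded in both directions, whose gaps are at most $\Delta$. The operator $Q_{SR}$ sends a number to one of its two neighboring grid points, preserving its mean and using fresh randomness. The following variance bound goes back to Li et al. (2017).

**Lemma 1.** *Let $x$ be a grid point and let $x-y$ lie in a cell of length $\Delta'$. The error $r=Q_{SR}(x-y)-(x-y)$ satisfies $\mathbb Er=0$ and $\mathbb Er^2\le\Delta'|y|$. The displacement $Q_{SR}(x-y)-x$ is zero or has the sign of $-y$, so its expected absolute value is $|y|$.*

*Proof.* The variance is the product of the distances from $x-y$ to the two ends of its cell. The larger distance is at most $\Delta'$. The smaller is at most $|y|$, because $x$ is a grid point. For the same reason, the cell lies on one side of $x$. ∎

### 2.2 Effect of momentum under SR

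Lemma 1 ties the rounding variance to the length of the proposed step. Momentum shortens the noisy part of that step while preserving its systematic part.

**Example.** Suppose the gradients are independent uniform signs $\pm R$. Their moving average with parameter $\beta_1$ has limiting second moment $R^2(1-\beta_1)/(1+\beta_1)$. A step of $\gamma$ times this average therefore has limiting rounding variance at most $\gamma\Delta R\sqrt{1-\beta_1}$. Without momentum, the variance is asymptotic to $\gamma\Delta R$ as $\gamma\to0$.

A model that gives the rounding error a fixed variance cannot detect this effect.

## 3 Adam Optimizer with SR

We study Adam (Kingma and Ba, 2015) with both bias corrections and no weight decay.

> **Algorithm 1.** Choose $\alpha,\epsilon>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and a grid point $x_1$. Set $m_0=v_0=0$. For $t=1,2,\dots$:
>
> 1. $g_t=\nabla f_t(x_t)$.
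> 2. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 3. $\hat m_t=m_t/(1-\beta_1^t)$ and $s_t=\sqrt{v_t/(1-\beta_2^t)+\epsilon}$.
> 4. $x_{t+1}=Q_{SR}(x_t-\alpha\hat m_t/s_t)$.

As in the theorem of Ozkara et al., only the weights are rounded. Proposition 1 removes this restriction for the optimizer states.

## 4 Theoretical Analysis

**Assumptions.** We use the three assumptions of Ozkara et al.

- (i) $F\ge F^*$. We fix $D>0$ with $F(x_1)-F^*\le D$.
- (ii) $\|\nabla f(x)\|_\infty\le R$ almost surely, for every $x$.
- (iii) $\nabla F$ is $L$-Lipschitz in the Euclidean norm.

Let $\sigma,\tau\ge0$ satisfy $\operatorname{Var}(\nabla_if(x))\le\sigma^2$ and $\mathbb E(\nabla_if(x))^2\ge\tau^2$ for all $x$ and $i$. This is no restriction under (ii), since $\sigma=R$ and $\tau=0$ are always valid. Put $\bar R=\sqrt{R^2+\epsilon}$ and

$$\Phi_\tau(\beta_1,\epsilon)=dL\Delta\left(R\sqrt{1-\beta_1}+\bar R\min\Big\{1,\frac{L\Delta}{4\sqrt{\tau^2+\epsilon}}\Big\}\right).$$

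### 4.1 Convergence analysis of Adam with SR and momentum

**Theorem 1 (Any learning rate).** *Assume (i)–(iii) and $\beta_1\le\beta_2$. Then*

$$G_T\le\frac{2\bar RD}{\alpha T}+30\,d\bar R\Lambda\left(R\sqrt{\frac{1-\beta_2}{1-\beta_1}}+\frac{\alpha L}{1-\beta_1}\right)+\underbrace{\sqrt\Lambda\;\Phi_\tau(\beta_1,\epsilon)}_{\text{quantization error}},$$

*where*

$$\Lambda=\frac1{1-\beta_2}\left(\ln\frac1{\beta_2}+\frac1T+\frac1T\ln\frac{\bar R^2}{(1-\beta_2)\epsilon}\right)\ge1.$$

At $\beta_1=0$ this recovers the earlier theorem, up to absolute constants and the normalization of $\epsilon$. With momentum, the quantization error is quadratic in $\Delta$ apart from a term proportional to $\sqrt{1-\beta_1}$. If $\tau>0$, then $\lim_{\beta_1\to1}\Phi_\tau\le(R/\tau)\,dL^2\Delta^2/4$, however small $\epsilon$ is.

### 4.2 Reaching the resolution of the grid

The next result puts no condition on $\beta_2$ and has no counterpart of Adam's gap depending on $\beta_2$.

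**Theorem 2 (Any $\beta_1,\beta_2$).** *Assume (i), (iii) and the variance bound $\sigma^2$. Let $\alpha=\rho(1-\beta_1)\sqrt\epsilon/L$ with $0<\rho\le1/8$, and set*

$$B=\frac{2LD}{\rho(1-\beta_1)dT}+2\sigma^2\Big(1-\beta_1+\frac{1+\ln T}T\Big)+\frac{\big((1+4\rho)L\Delta\big)^2}{4(1-2\rho)}.$$

*(a) Under (ii), $G_T\le\kappa dB$, where $\kappa=\sqrt{1+R^2/\epsilon}$.*

*(b) Without (ii),*

$$\Big(\frac1{dT}\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|_1\Big)^2\le B\Big(1+\frac{2\sigma^2}\epsilon+\frac{4B}{(1-\beta_2)\epsilon}\Big).$$

**Corollary 1 (Comparison to full precision).** *In Theorem 2(a), take $\epsilon=R^2/\rho$ and $1-\beta_1=\min\{1,\sqrt{LD/(\rho d\sigma^2T)}\}$. Then, with an absolute implied constant,*

$$G_T\le(1+18\rho)\frac{dL^2\Delta^2}4+O\left(\sqrt{\frac{LDd\sigma^2}{\rho T}}+\frac{LD}{\rho T}+\frac{d\sigma^2(1+\ln T)}T\right).$$

*Proof.* Substitute and use $\kappa\le1+\rho/2$. The function $(1+\rho/2)(1+4\rho)^2/(1-2\rho)$ is convex on $[0,1/8]$ and is at most $1+18\rho$ at both endpoints. ∎

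For fixed $\rho$, the leading vanishing term is that of full-precision SGD (Ghadimi and Lan, 2013). A spacing $\Delta=O(T^{-1/4})$ preserves the rate $T^{-1/2}$, whereas (1) requires $\Delta=O(T^{-1/2})$. Asymptotically, this halves the number of fractional bits per weight.

The gain does not depend on storing the momentum in high precision.

**Proposition 1 (Low-precision optimizer states).** *In the setting of Theorem 2(a), let $m_t$ be stochastically rounded at every step to a floating-point grid. Assume that this grid contains $0$ and $\pm R$, and that the cell containing any $y\ne0$ has length at most $q|y|$. For some $\kappa\ge1$, let $s_t$ be any vector with entries in $[\sqrt\epsilon,\kappa\sqrt\epsilon]$ computed before line 4, for example from a rounded $v_t$. Then $G_T\le\kappa dB$ holds with $(1+4\rho)L\Delta$ in $B$ replaced by $(1+4\rho)L\Delta+8\sqrt\kappa\,qR$.*

The floor is thus quadratic in both precisions, $\Delta$ and $q$.

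### 4.3 Lower bounds for Adam with SR

In this subsection the grid is $\Delta\mathbb Z$ and $L\Delta\le R/4$.

**Theorem 3.** *There are two problems satisfying (i)–(iii), depending only on $d,R,L,\Delta$, for which the following hold from $x_1=0$ for all $\alpha,\beta_1,\beta_2,\epsilon$.*

*(a) The first is convex, has $\|\nabla F(x)\|_2^2\ge dL^2\Delta^2/4$ at every grid point, and satisfies*

$$\liminf_{T\to\infty}G_T\ge\tfrac1{360}\,dRL\Delta\sqrt{1-\beta_1}.$$

*(b) The second has exact gradients and satisfies*

$$\liminf_{T\to\infty}G_T\ge\tfrac1{23}\,d\bar RL\Delta\min\Big\{1,\frac{L\Delta}{4\sqrt\epsilon}\Big\}.$$

Define the worst-case floor $\mathcal E(\alpha,\beta_1,\beta_2,\epsilon)$ as the supremum of $\limsup_TG_T$ over all problems satisfying (i)–(iii) and all starting grid points.

**Corollary 2 (The optimal floor).** *For every $\beta_1$ and $\epsilon$,*

$$\tfrac1{383}\,\Phi_0(\beta_1,\epsilon)\le\inf_{\alpha,\beta_2}\mathcal E\le\Phi_0(\beta_1,\epsilon).$$

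*For every $\beta_2$,*

$$\inf_{\alpha,\beta_1,\epsilon}\mathcal E=\frac{dL^2\Delta^2}4,$$

*and no algorithm with iterates on the grid has a smaller worst-case floor.*

*Proof.* For the first upper bound, let $T\to\infty$ in Theorem 1, and then let $\alpha\to0$ and $\beta_2\to1$. The matching lower bound follows from Theorem 3 and $\max\{X/360,Y/23\}\ge(X+Y)/383$. For the second upper bound, let $T\to\infty$ in Theorem 2(a) with $\sigma=R$, and then let $\rho\to0$, $\beta_1\to1$ and $\epsilon\to\infty$. The pointwise bound in Theorem 3(a) gives the converse for any algorithm. ∎

**Remark.** The order $dRL\Delta$ in (1) is therefore tight at $\beta_1=0$, and no learning rate improves it. As $L\Delta/R\to0$, a worst-case floor $O(dL^2\Delta^2)$ is attainable exactly when $1-\beta_1=O(L^2\Delta^2/R^2)$ and $\epsilon=\Omega(R^2)$. So the large stabilizer in Corollary 1 is necessary under (i)–(iii) alone. Theorem 1 shows that persistent gradient noise can take its place.

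## 5 Conclusion

With enough momentum, Adam with plain SR is as accurate in the worst case as the weight grid permits. It needs no master weights, error feedback or growing batches. The analysis covers constant learning rates without weight decay, overflow or underflow. The problem in Theorem 3(b) is not coercive, and we do not claim that Adam's gap in Theorem 1 is tight. We have not tested whether these worst-case parameter choices help in language model training.

# Appendix

**Notation.** Write

$$a=1-\beta_1,\quad b=1-\beta_2,\quad\delta=L\Delta,\quad h_t=\nabla F(x_t),\quad\xi_t=g_t-h_t.$$

Let $r_t$ be the rounding error in line 4. The expectation $\mathbb E_t$ conditions on everything before $g_t$ is drawn. For a vector sequence $X$, put

$$\langle X\rangle=\frac1{dT}\sum_{t=1}^T\sum_{i=1}^d\mathbb EX_{t,i},$$

so that $G_T=d\langle h^2\rangle$. We use Young's inequality in the following form: if $|X_t|\le\sum_{j\le t}\pi_{t-j}|Y_j|$ with $\pi\ge0$, then $\langle|X|^p\rangle^{1/p}\le(\sum_j\pi_j)\langle|Y|^p\rangle^{1/p}$ for $p=1,2$.

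The sequence $b_t=b/(1-\beta_2^t)$ is non-increasing, with $b_1=1$ and $b_t\ge\max\{b,1/t\}$. It satisfies $\prod_{l=j+1}^t(1-b_l)=\beta_2^{t-j}b_t/b_j$. With $s_0=\sqrt\epsilon$, we have

$$s_t^2=(1-b_t)s_{t-1}^2+b_t(g_t^2+\epsilon),\qquad s_t^2\ge\beta_2^{t-j}\frac{b_t}{b_j}s_j^2\quad(1\le j\le t).\tag{2}$$

Finally, $1-\beta_1^t=a\sum_{j=0}^{t-1}\beta_1^j$ gives

$$at\beta_1^t\le1-\beta_1^t.\tag{3}$$

## A Proof of Theorem 1

Let $\nu=\sqrt{\tau^2+\epsilon}\le\bar R$. If $\delta>2R$, then $G_T\le dR^2\le\Phi_\tau$. We may therefore assume $\delta\le2R$. Note also that $b\le a$. Define

$$u_t=\frac{m_t}{s_t},\quad w_t=\frac{g_t}{s_t},\quad y_t=\frac{g_t^2+\epsilon}{s_t^2},\quad e_t=\frac{\beta_1}a\Big(\frac{s_{t-1}}{s_t}-1\Big)u_{t-1},\quad k_t=\frac{\beta_1^t}{1-\beta_1^t}u_t.$$

Then $w_t^2\le y_t$, and

$$u_t=\beta_1u_{t-1}+a(w_t+e_t),\qquad x_{t+1}=x_t-\alpha(u_t+k_t)+r_t.\tag{4}$$

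**Lemma 2 (Normalized sums).** *The following bounds hold:*

$$\langle y\rangle\le\Lambda,\qquad\langle\sqrt{b_t}\,y_t\rangle\le\sqrt b\,\Lambda,\qquad\langle u^2\rangle\le4\Lambda,$$

$$\langle|e|\rangle\le4\Lambda\sqrt{b/a},\qquad\langle e^2\rangle\le8\Lambda/a,\qquad\langle|k|\rangle\le2\Lambda\sqrt{b/a},\qquad\langle k^2\rangle\le1.$$

*Proof.* By (2), $1-b_ty_t=(1-b_t)s_{t-1}^2/s_t^2$. Thus $b_ty_t\le1$, and for $t\ge2$,

$$b_ty_t\le\ln(s_t^2/s_{t-1}^2)-\ln(1-b_t),\qquad b_t\le-\ln(1-b_t).$$

Sum these inequalities, using $\epsilon\le s_t^2\le\bar R^2$ and $\prod_{t=2}^T(1-b_t)\ge b\beta_2^T$. The result is

$$\sum_{t\le T}b_ty_t\le bT\Lambda,\qquad1\le\sum_{t\le T}b_t\le bT\Lambda.\tag{5}$$

Since $b_t\ge b$, this proves the first two claims, as well as $\langle\sqrt{b_t}\rangle\le\sqrt b\,\Lambda$.

By (2) and $\beta_1\le\beta_2$,

$$|u_t|\le a\sum_{j\le t}\beta_1^{(t-j)/2}\sqrt{b_jy_j/b}.$$

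As $a/(1-\sqrt{\beta_1})\le2$, Young's inequality and (5) give $\langle u^2\rangle\le4\Lambda$.

Cauchy–Schwarz gives $m_t^2\le(1-\beta_1^t)\,a\sum_j\beta_1^{t-j}g_j^2\le(1-\beta_1^t)(a/b)v_t$. Hence

$$u_t^2\le(1-\beta_1^t)\,a/b_t.\tag{6}$$

We have $e_1=0$. For $t\ge2$, we have $1-b_t\ge\beta_2/2\ge\beta_1/2$ and

$$\Big|\frac{s_{t-1}}{s_t}-1\Big|\le\Big|\frac{s_{t-1}^2}{s_t^2}-1\Big|=\frac{b_t|1-y_t|}{1-b_t}.$$

With (6) and $b_{t-1}\ge b_t$, this yields $|e_t|\le2\sqrt{b_t/a}\,|1-y_t|$. Since $b_t|1-y_t|\le1$, it also yields $e_t^2\le4(1+y_t)/a$. Both claims on $e$ follow.

Finally, (6), $b_t\ge1/t$ and (3) give $k_t^2\le\beta_1^t$. So $\langle k^2\rangle\le1$, and by (5), $\langle|k|\rangle\le2/(aT)\le2\Lambda b/a\le2\Lambda\sqrt{b/a}$. ∎

Define the predictable denominator $\tilde s_t$ by $\tilde s_t^2=(1-b_t)s_{t-1}^2+b_t\bar R^2$. It satisfies $s_t\le\tilde s_t\le\bar R$. Put $P=\langle h^2/\tilde s\rangle$, so that $G_T\le d\bar RP$, and put $\theta=R\Lambda\sqrt{b/a}$.

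**Lemma 3 (Descent direction and step length).** *We have $\langle hw\rangle\ge P-\theta$. If $\delta\le4\nu$, then also*

$$\delta\langle|u|\rangle\le P+12\theta+\sqrt\Lambda\Big(\frac{\delta^2}{4\nu}+\frac{\delta R\sqrt a}{\bar R}\Big).$$

*Proof.* Write $w_t=h_t/\tilde s_t+n_t+c_t$, where $n_t=\xi_t/\tilde s_t$ and $c_t=w_t(\tilde s_t-s_t)/\tilde s_t$. Then $\mathbb E_tn_t=0$. Since $\tilde s_t^2-s_t^2\le b_tR^2$, we also have $|c_t|\le R\sqrt{b_t}\,|w_t|/\tilde s_t$.

Let $Y_t=\mathbb E_ty_t$, so that $Y_t\ge(\mathbb E_tg_t^2+\epsilon)/\tilde s_t^2$. Each of $|h_t|/\tilde s_t$, $\nu/\tilde s_t$ and $\mathbb E_t|w_t|$ is at most $\sqrt{Y_t}$, and $\mathbb E_tn_t^2\le(R/\bar R)^2Y_t$. Lemma 2 therefore gives

$$\langle|hc|\rangle\le\theta,\qquad\langle|c|\rangle\le\theta/\nu,\qquad\langle1/\tilde s\rangle\le\sqrt\Lambda/\nu,\qquad\langle n^2\rangle\le\Lambda R^2/\bar R^2.$$

The first claim follows because $\langle hn\rangle=0$.

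By (4), $u_t=a\sum_{j\le t}\beta_1^{t-j}(h_j/\tilde s_j+c_j+e_j+n_j)$. The $n_j$ are orthogonal and $a^2/(1-\beta_1^2)\le a$, so

$$\langle|u|\rangle\le\langle|h|/\tilde s\rangle+\langle|c|\rangle+\langle|e|\rangle+\sqrt{a\langle n^2\rangle}.$$

Multiply by $\delta$ and use $\delta|h|\le h^2+\delta^2/4$, $\delta\langle|c|\rangle\le4\theta$ and $\delta\langle|e|\rangle\le8\theta$. ∎

Now set $z_t=x_t-\alpha\beta_1u_{t-1}/a$. Then $z_1=x_1$, and (4) gives

$$z_{t+1}=z_t-\alpha(w_t+e_t+k_t)+r_t.$$

Apply the descent lemma to this step, average over the rounding with Lemma 1, and sum over $t$:

$$\big\langle\nabla F(z)(w+e+k)\big\rangle\le\frac D{\alpha dT}+\frac{\alpha L}2\big\langle(w+e+k)^2\big\rangle+\frac\delta2\big\langle|u|+|k|\big\rangle.$$

We have $\|\nabla F(z_t)\|_\infty\le R$ and $\|\nabla F(z_t)-h_t\|_2\le(\alpha L/a)\|u_{t-1}\|_2$. So the left side is at least

$$\langle hw\rangle-R\langle|e|+|k|\rangle-\frac{\alpha L}a\sqrt{\langle u^2\rangle\langle w^2\rangle}\ \ge\ P-7\theta-\frac{2\alpha L\Lambda}a.$$

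On the right, $\frac12\langle(w+e+k)^2\rangle\le\frac12(2+\sqrt8)^2\Lambda/a\le12\Lambda/a$ and $\frac\delta2\langle|k|\rangle\le2\theta$. Hence

$$P\le\frac D{\alpha dT}+9\theta+\frac{14\alpha L\Lambda}a+\frac\delta2\langle|u|\rangle.$$

If $\delta>4\nu$, bound the last term by $\delta\sqrt\Lambda$ using Lemma 2. Otherwise apply Lemma 3 and move $P/2$ to the left. In both cases,

$$P\le\frac{2D}{\alpha dT}+30\theta+\frac{28\alpha L\Lambda}a+\sqrt\Lambda\,\delta\Big(\min\Big\{1,\frac\delta{4\nu}\Big\}+\frac{R\sqrt a}{\bar R}\Big).$$

Multiplying by $d\bar R$ proves the theorem. ∎

## B Convergence for arbitrary $\beta_2$

### B.1 Proof of Theorem 2

Let $\gamma=\rho a/L$ and $\omega_t=\sqrt\epsilon/s_t\in(0,1]$, so that $x_{t+1}=x_t-\gamma\omega_t\hat m_t+r_t$. In this appendix, put $P=\langle\omega h^2\rangle$ and $K=\langle\omega\hat m^2\rangle$. Both are finite by induction on $t$, since $\nabla F$ grows at most linearly and the noise has finite variance.

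Sum the descent lemma at $x_t$. Lemma 1 and the identity $2h\hat m=h^2+\hat m^2-(\hat m-h)^2$ give

$$P+K\le\frac{2D}{\gamma dT}+\langle(\hat m-h)^2\rangle+\rho K+\delta\sqrt K.\tag{7}$$

Split $\hat m_t-h_t=N_t+\ell_t$ into noise and lag:

$$N_t=\sum_{j=0}^{t-1}\frac{a\beta_1^j}{1-\beta_1^t}\,\xi_{t-j},\qquad\ell_t=\sum_{j=0}^{t-1}\frac{a\beta_1^j}{1-\beta_1^t}\,(h_{t-j}-h_t).$$

**Noise.** The weights sum to one, and by (3) the largest is at most $a+1/t$. Orthogonality of the $\xi_j$ gives $\langle N^2\rangle\le\sigma^2\big(a+(1+\ln T)/T\big)$.

**Lag.** The rounding errors are also orthogonal. Thus, for $j<t$,

$$\mathbb E\|x_t-x_{t-j}\|_2^2\le W_{t,j}:=\sum_{l=\max\{1,t-j\}}^{t-1}\mathbb E\Big[2j\gamma^2\|\omega_l\hat m_l\|_2^2+2\gamma\Delta\|\omega_l\hat m_l\|_1\Big].$$

The quantity $W_{t,j}$ is defined and non-decreasing for all $j\ge0$. The weights in $\ell_t$ form the geometric law $a\beta_1^j$ conditioned on $j<t$. Jensen's inequality and monotonicity therefore give $\mathbb E\|\ell_t\|_2^2\le L^2\sum_{j\ge0}a\beta_1^jW_{t,j}$. Moreover,

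$$\frac1{dT}\sum_{t\le T}W_{t,j}\le2j^2\gamma^2K+2j\gamma\Delta\sqrt K.$$

The first two moments of the geometric law are at most $1/a$ and $2/a^2$. Hence $\langle\ell^2\rangle\le4\rho^2K+2\rho\delta\sqrt K$.

**Part (a).** Insert $\langle(\hat m-h)^2\rangle\le2\langle N^2\rangle+2\langle\ell^2\rangle$ into (7) and use $8\rho^2\le\rho$:

$$P\le\frac{2LD}{\rho adT}+2\sigma^2\Big(a+\frac{1+\ln T}T\Big)+(1+4\rho)\delta\sqrt K-(1-2\rho)K.\tag{8}$$

Maximizing over $\sqrt K$ gives $P\le B$. Under (ii) we have $\omega_t\ge1/\kappa$, which proves (a).

**Part (b).** The bound $P\le B$ did not use (ii). We have $s_t=\sum_{j\le t}b_t\beta_2^{t-j}(g_j^2+\epsilon)/s_t$, where the weights $b_t\beta_2^{t-j}$ sum to one. By (2), $b_t\beta_2^{t-j}/s_t\le\beta_2^{(t-j)/2}/s_j$. Using $g_j^2\le2\xi_j^2+2h_j^2$, we get

$$\mathbb Es_t\le\frac{2\sigma^2+\epsilon}{\sqrt\epsilon}+2\sum_{j\le t}\beta_2^{(t-j)/2}\,\mathbb E\frac{h_j^2}{s_j}.$$

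Averaging gives $\langle1/\omega\rangle\le1+2\sigma^2/\epsilon+4P/(b\epsilon)$. The Cauchy–Schwarz inequality $\langle|h|\rangle^2\le P\langle1/\omega\rangle$ completes the proof. ∎

### B.2 Proof of Proposition 1

The proof of part (a) used only two facts about $s_t$: it is determined before $r_t$ is drawn, and $\omega_t\in[1/\kappa,1]$. Both still hold.

Write $m_t=m_t'+\zeta_t$, where $m_t'=m_{t-1}+a(g_t-m_{t-1})$, and let $\lambda_t=1-\beta_1^t$. Since $\pm R$ are grid points, $|m_t|\le R$. Lemma 1 on the momentum grid and Jensen's inequality give

$$\mathbb E\zeta_t^2\le2qaR\,\mathbb E|m_t'|\le2qaR\lambda_t\,\mathbb E|\hat m_t|.$$

The noise $N_t$ gains the term $\lambda_t^{-1}\sum_{j\le t}\beta_1^{t-j}\zeta_j$, and all the $\xi_j$ and $\zeta_j$ are mutually orthogonal. Since $\lambda_{t+1}\le2\lambda_t$ and $\lambda_{t+1}-\beta_1\lambda_t=a$,

$$\sum_{t\ge j}\frac{a\beta_1^{2(t-j)}}{\lambda_t^2}\le2\sum_{t\ge j}\Big(\frac{\beta_1^{t-j}}{\lambda_t}-\frac{\beta_1^{t+1-j}}{\lambda_{t+1}}\Big)=\frac2{\lambda_j}.$$

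So the bound on $\langle N^2\rangle$ increases by at most $4qR\langle|\hat m|\rangle\le4qR\sqrt{\kappa K}$. The coefficient of $\sqrt K$ in (8) increases by $8\sqrt\kappa\,qR$, and the same maximization applies. ∎

## C Proof of Theorem 3

It suffices to treat $d=1$. For general $d$, take a sum of independent copies, one per coordinate. All $O(\cdot)$ and $o(\cdot)$ terms refer to $T\to\infty$ with the other parameters fixed.

### C.1 Momentum is necessary

Let $F'(j\Delta)$ equal $\delta(j-\frac12)$ clipped to $[-R/2,R/2]$, and interpolate $F'$ linearly between grid points. Let the values $f'(j\Delta)\in\{-R,R\}$ be independent with means $F'(j\Delta)$, and interpolate $f'$ in the same way. Then (i)–(iii) hold, $F$ is convex, and $|F'|\ge\delta/2$ on the grid.

Since $g_t^2=R^2$, we have $s_t=\bar R$. The update is $x_{t+1}=Q_{SR}(x_t-\gamma\hat m_t)$ with $\gamma=\alpha/\bar R$. Also $|\hat m_t|\le R$ and $|\hat m_t-m_t|\le R\beta_1^t$.

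**Step 1: the correlation of $h$ and $m$.** Lemma 1 and convexity give $(h_{t+1}-h_t)m_t\le0$. Hence

$$\mathbb E[h_{t+1}m_{t+1}]=\beta_1\mathbb E[h_{t+1}m_t]+a\mathbb Eh_{t+1}^2\le\beta_1\mathbb E[h_tm_t]+a\mathbb Eh_{t+1}^2.$$

Summing yields $\langle hm\rangle\le\langle h^2\rangle+o(1)$.

**Step 2: the cost of moving.** Call a grid point $x$ central if $|F'(x)|\le R/4$. Because $\delta\le R/4$, $F'$ has slope $L$ on both cells adjacent to a central point. By convexity, every grid point $x'$ then satisfies

$$F(x')\ge F(x)+F'(x)(x'-x)+\tfrac\delta2|x'-x|.$$

Let $H$ be the maximum of $F$ within distance $\gamma R+\Delta$ of the central points. The function $\phi=\min\{F,H\}$ is bounded and $(R/2)$-Lipschitz. We claim that, in expectation over the rounding at step $t$,

$$\mathbb E[\phi(x_{t+1})]-\phi(x_t)\ge\gamma\Big(-h_t\hat m_t+\tfrac\delta2|\hat m_t|-18h_t^2\Big).$$

For central $x_t$, this follows from the previous inequality and Lemma 1. Otherwise the left side is at least $-\gamma R^2/2$, while the right side is at most $\gamma R^2(\frac12+\frac18-\frac98)=-\gamma R^2/2$. Summing and applying Step 1 gives

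$$\tfrac\delta2\langle|m|\rangle\le19\langle h^2\rangle+o(1).$$

**Step 3: the noise in $m$.** Let $M_t=a\sum_{j\le t}\beta_1^{t-j}\xi_j$. Then $\langle|M|\rangle\le\langle|m|\rangle+\langle|h|\rangle$, and $\frac\delta2|h_t|\le h_t^2$. So

$$\tfrac\delta2\langle|M|\rangle\le20\langle h^2\rangle+o(1).\tag{9}$$

Put $V_t=a^2R^2\sum_{j=0}^{t-1}\beta_1^{2j}$, which tends to $aR^2/(1+\beta_1)\ge aR^2/2$. Since $\mathbb E_t\xi_t^2=R^2-h_t^2\ge3R^2/4$, we have $\mathbb EM_t^2\ge3V_t/4$.

Each $\xi_t$ lies in a predictable interval of length $2R$. The Azuma–Hoeffding inequality gives $\Pr(|M_t|>y)\le2\exp(-y^2/(2V_t))$, and therefore $\mathbb EM_t^4\le16V_t^2$. By Hölder's inequality,

$$\mathbb E|M_t|\ge\frac{(\mathbb EM_t^2)^{3/2}}{(\mathbb EM_t^4)^{1/2}}\ge\frac{(3/4)^{3/2}}4\sqrt{V_t}.$$

Thus $\liminf\langle|M|\rangle\ge R\sqrt a/9$, and (9) gives $\liminf\langle h^2\rangle\ge\delta R\sqrt a/360$. ∎

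### C.2 A large stabilizer is necessary

We construct a loss whose derivative is negative at every grid point, although the loss rises across most cells. The iterates climb these cells and then spend the height they gained on a steep descent.

**Construction.** Take $f=F$, $\mu=\delta/8$ and $n=\lceil R/\delta\rceil$. Set $F'=-\mu$ on $(-\infty,0]$. Cover $[0,\infty)$ by consecutive blocks $j=1,2,\dots$, each with four parts:

1. a climb of $8n(j+2n)$ cells, where $F'(x)=-\mu+L\operatorname{dist}(x,\Delta\mathbb Z)$;
2. a ramp of $n$ cells, where $F'$ goes linearly from $-\mu$ to $-R$;
3. a drop of $j$ cells, where $F'=-R$;
4. a ramp of $n$ cells, where $F'$ returns linearly to $-\mu$.

Then $F'$ is $L$-Lipschitz and $|F'|\le R$. Each climb cell raises $F$ by $\mu\Delta$, so the climb gains at least $R\Delta(j+2n)$. The rest of the block loses at most this amount. Hence $F\ge F(0)-\mu\Delta$, and (i)–(iii) hold.

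**Speed of the iterates.** On the grid, $F'\in[-R,-\mu]$. So $x_t$ is non-decreasing, with steps of length at most $J=\alpha R/\sqrt\epsilon+\Delta$. The interval $[0,JT]$ meets $O(\sqrt T)$ blocks, each of length $O(\sqrt T)$.

The gradient $g_t$ changes only when a ramp cell is crossed, and each cell is crossed at most once. So it changes $O(\sqrt T)$ times up to time $T$. If it has been constant for the last $k$ steps, then $|\hat m_t-g_t|\le R\beta_1^k$ and $|s_t^2-g_t^2-\epsilon|\le R^2\beta_2^k$. Let $\psi(y)=y/\sqrt{y^2+\epsilon}$. Letting $T\to\infty$ and then $k\to\infty$ shows that, uniformly over sample paths,

$$\sum_{t\le T}\Big|\frac{|\hat m_t|}{s_t}-\psi(|g_t|)\Big|=o(T).\tag{10}$$

Since $\psi$ is increasing and SR is unbiased, $\mathbb Ex_{T+1}\ge\alpha\psi(\mu)T-o(T)$.

**Time spent on the drops.** Let $S$ be the union of the drops and let $\lambda=1/(8n+1)$. The length of each drop is $\lambda$ times that of its block, minus $2n\Delta$. So $S\cap[0,x_{T+1}]$ has length $\lambda x_{T+1}+O(\sqrt T)$. Steps starting outside $S$ cover a length of at most $J$ in each drop. Therefore

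$$\sum_{t\le T}(x_{t+1}-x_t)\mathbf 1\{x_t\in S\}\ge\lambda x_{T+1}-O(\sqrt T).$$

Taking expectations and using (10) gives

$$\psi(R)\sum_{t\le T}\Pr(x_t\in S)\ge\lambda\psi(\mu)T-o(T).$$

On $S$ we have $h_t^2=R^2$, so $\liminf G_T\ge R\bar R\lambda\psi(\mu)$. Finally, $\delta\le R/4$ gives $1/\lambda\le8R/\delta+9\le41R/(4\delta)$, and

$$\psi(\mu)=\frac\delta{\sqrt{\delta^2+64\epsilon}}\ge\frac1{\sqrt5}\min\Big\{1,\frac\delta{4\sqrt\epsilon}\Big\}.$$

Since $41\sqrt5/4<23$, part (b) follows. ∎
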